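# A SHORT PROOF OF THE REGRET BOUND FOR ONLINE BUNDLE PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller repeatedly offers a bundle of at most $k$ out of $n$ products at a posted price, and sees only whether it sells. The main theorem of *Optimal Pricing for Bundles* bounds the approximate regret of a greedy algorithm for this problem by $(2+2\sqrt2)\,kn^{1/4}T^{3/4}\log^{2/3}(2knT^3)$. We derive this bound from one recursion and one application of Hoeffding's inequality. The algorithm and approximation ratio are unchanged, and the parameters are those of the original proof. The argument lowers the constant to $3$ and the power of the logarithm to $1/3$, and it needs no smoothness or concavity of demand.

## 1 INTRODUCTION

A seller who features one bundle at a time has to learn both what to put in it and what to charge. Since there are too many bundles to try them all, a natural plan is to grow the bundle one product at a time, test each extension on a grid of prices, and keep the offer that earns the most. Anonymous (n.d.), cited below as [OPB], analyzes this plan when optimal revenue is the sum of a part with diminishing returns and a part with increasing returns.

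**Definition 1.** *For a set function $f$ on $[n]=\{1,\dots,n\}$, write $f(a\mid S)=f(S\cup\{a\})-f(S)$. We call $f$* **submodular** *if $f(a\mid A)\ge f(a\mid B)$ whenever $A\subseteq B$ and $a\notin B$, and* **supermodular** *if the reverse inequality always holds. The* **curvature** *of a non-decreasing supermodular function $g$ is the least $\kappa_g\in[0,1]$ such that*

$$g(a\mid\emptyset)\ge(1-\kappa_g)\,g(a\mid[n]\setminus\{a\})\qquad\text{for all }a.$$

The proof in [OPB] has four parts. It constructs an event on which all estimates are accurate at all times. On that event, it shows that the chosen bundles form an approximately greedy chain when valued at their optimal prices. It then bounds the value of such a chain through a family of linear programs. Finally, it passes from the optimal price back to the posted one.

Two observations shorten this argument.

- **Follow the posted revenue.** A bundle earns at least as much at its optimal price as at the price the algorithm chose. This inequality points the way the greedy recursion needs, so the recursion can run on the revenue of the selected offers. Neither conversion between offers and optimally priced bundles is then required.

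- **Look only at the winner.** After $m$ trials of each offer, one that is $\delta$ worse than the best wins with probability at most $e^{-m\delta^2}$. Each offer therefore contributes at most $1$ to $\mathbb E\,e^{m\Delta^2}$, where $\Delta$ is the winner's shortfall. This replaces the confidence event.

### 1.1 RELATED WORK

**Submodular Maximization** The gap-shrinking analysis of greedy is due to Nemhauser et al. (1978). Streeter & Golovin (2008) allow additive errors, and Das & Kempe (2011) allow weakly submodular functions. Bai & Bilmes (2018) introduce $\kappa_g$, the marginal comparison used in our Lemma 1, and the linear programs on which [OPB] relies. Narang et al. (2022) make that analysis robust to errors. They also give an alternative, classical-style proof that uses only the supermodular curvature. The set-function half of Lemma 1 is the classical step, and we claim no novelty for it.

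**Bandit Feedback** Nie et al. (2023) turn robust offline algorithms into explore-then-commit algorithms through a uniform confidence event. Closest to our approach, Oki & Sakaue (2024) add up the expected errors of the greedy stages, for M$^\natural$-concave functions and with a regret bound for MOSS as a black box. The estimate $e^{-m\delta^2}$ appears in the proof of Proposition 1 of Bubeck et al. (2011). They deduce a bound on the expected shortfall by splitting the gaps at a threshold and studying $\delta e^{-m\delta^2}$. We use Jensen's inequality instead, as in the standard proof of sub-Gaussian maximal inequalities.

**Dynamic pricing** Treating a grid of prices as bandit arms, and rounding a price down so that no buyer is lost, follows Kleinberg & Leighton (2003).

### 1.2 Contributions

- We give a complete proof of the regret bound in Appendices A–C. Apart from Jensen's inequality, the only result it imports is Hoeffding's inequality. Substituting the alternative lemma of Narang et al. into [OPB] would remove the linear programs, but would leave the confidence event and both conversions. Our proof removes these too.

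- We resolve a discrepancy in [OPB], whose Theorem 1 prints one choice of parameters while its proof uses another. Our general bound holds for every choice. The advertised bound holds with the parameters from the proof, and can fail with the printed ones (Proposition 1).

## 2 ONLINE SETTING

Let $1\le k\le n$. Buyers have independent and identically distributed utilities $U_t:2^{[n]}\to[0,1]$. In round $t$ the seller makes an *offer*, consisting of a bundle $S_t$ with $|S_t|\le k$ and a price $p_t\in[0,1]$, and collects $p_t\mathbf 1\{U_t(S_t)\ge p_t\}$. Define

$$rev(p,S)=p\,\mathbb P(U_t(S)\ge p),\qquad h(S)=\max_{p\in[0,1]}rev(p,S),\qquad \mathrm{OPT}=\max_{|S|\le k}h(S).$$

**Assumption 1.** *We have $h=f+g$, where $f$ is submodular, $g$ is supermodular, and both are non-decreasing.*

Put $\gamma=1-\kappa_g$. As in [OPB], performance is measured by the expectation of

$$R_T=\sum_{t=1}^T\Big[(1-e^{-\gamma})\,\mathrm{OPT}-rev(p_t,S_t)\Big].$$

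**Remark 1.** *[OPB] also assumes that $rev(\cdot,S)$ is 1-Lipschitz and strictly concave, with a unique maximizer. We use none of these conditions.*

---

**Algorithm 1** Greedy dynamic pricing, from [OPB]

**Input:** $T,k,n$ and positive integers $m,M$. Set $S^{(0)}=\emptyset$ and $\bar P=\{1/M,2/M,\dots,1\}$.

**for** stage $i=1,\dots,k$ **do**

1. Form the *menu* of all offers $(p,S^{(i-1)}\cup\{a\})$ with $p\in\bar P$ and $a\notin S^{(i-1)}$.
2. Make each offer on the menu to $m$ new buyers.
3. Let $(p^{(i)},S^{(i)})$ be an offer with the largest total takings.

Make the offer $(p^{(k)},S^{(k)})$ in all remaining rounds.

---

If the horizon ends during exploration, we finish the stages on imaginary buyers. This makes every $(p^{(i)},S^{(i)})$ well defined and does not affect $R_T$.

### 2.1 REGRET ANALYSIS

**Theorem 1.** *Under Assumption 1, for all positive integers $T,m,M$, Algorithm 1 satisfies*

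$$\mathbb E R_T\le nkmM+\frac{kT}{M}+kT\sqrt{\frac{\log(nM)}{m}}.\tag{1}$$

*In particular, let $L=\log(2knT^3)$, $M=\lceil(T/n)^{1/4}\rceil$ and $m=\lceil(T/n)^{1/2}L^{1/3}\rceil$. Then*

$$\mathbb E R_T\le 3\,kn^{1/4}T^{3/4}L^{1/3}\le(2+2\sqrt2)\,kn^{1/4}T^{3/4}L^{2/3}.\tag{2}$$

These parameters are the ones chosen at the end of the proof in [OPB, Appendix G.1], rounded up to integers. For every $m$ and $M$, each term of (1) is at most the corresponding term obtained there.

The proof rests on two facts: every menu contains a good offer, and the winner is nearly as good.

**Lemma 1.** *If $|S|<k$, then some $a\notin S$ and $p\in\bar P$ satisfy*

$$\mathrm{OPT}-rev(p,S\cup\{a\})\le\Big(1-\frac\gamma k\Big)\big(\mathrm{OPT}-h(S)\big)+\frac1M .$$

**Lemma 2.** *Let $\Delta_i\ge0$ be the largest value of $rev$ on the menu of stage $i$, minus $rev(p^{(i)},S^{(i)})$. Then $\mathbb E\Delta_i\le\sqrt{\log(nM)/m}$.*

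The lemmas are proved in Appendices A and B, and the theorem in Appendix C.

The statement of Theorem 1 in [OPB] prints parameters that do not depend on $n$. The next proposition, proved in Appendix D, explains why we follow that paper's proof instead. It plays no part in the proof of Theorem 1.

**Proposition 1.** *Take the printed parameters $m=\lceil(T/\log T)^{1/2}\rceil$ and $M=\lceil(T/\log T)^{1/4}\rceil$. On each fixed instance, $\mathbb ER_T$ is at most the right-hand side of (2) for all sufficiently large $T$. This bound does not hold uniformly in $n$, even under the additional conditions of Remark 1.*

## 3 CONCLUSION

The regret bound for greedy bundle pricing follows from a single recursion on the revenue of the selected offers, with one rounding error and one sampling error per stage. The argument suggests two further directions.

**Other Revenue Functions:** The decomposition $h=f+g$ is used only to obtain inequality (3) below. Theorem 1 therefore holds for any demand model that satisfies (3) with some $\gamma\in[0,1]$, and it would be useful to identify natural examples.

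**Other Selection Rules:** Uniform sampling enters only through its cost and Lemma 2. An adaptive search over the menu can be analyzed with the same recursion once its expected shortfall is bounded.

## REFERENCES

Anonymous. Optimal pricing for bundles: Using submodularity in offline and online settings. Manuscript, n.d. [OPB]

W. Bai and J. Bilmes. Greed is still good: Maximizing monotone submodular+supermodular functions. arXiv:1801.07413, 2018.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412, 2011. arXiv:0802.2655.

A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

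R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

A. Narang, O. Sadeghi, L. Ratliff, M. Fazel, and J. Bilmes. Efficient interactive maximization of BP and weakly submodular objectives. arXiv:2207.03091, first version 2022.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal, and C. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. arXiv:2301.13326, 2023.

T. Oki and S. Sakaue. No-regret M$^\natural$-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439, 2024.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

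## A PROOF OF LEMMA 1

Choose $a\notin S$ to maximize $h(a\mid S)$, which is nonnegative. For $B\supseteq S$ and $b\notin B$, Definition 1 gives

$$\gamma\,h(b\mid B)\le f(b\mid B)+\gamma\,g(b\mid[n]\setminus\{b\})\le f(b\mid S)+g(b\mid\emptyset)\le h(b\mid S)\le h(a\mid S).$$

Let $S^*$ be an optimal bundle, and add the at most $k$ elements of $S^*\setminus S$ to $S$ one at a time. Since $h$ is non-decreasing,

$$\gamma\big(\mathrm{OPT}-h(S)\big)\le\gamma\big(h(S\cup S^*)-h(S)\big)\le k\,h(a\mid S).\tag{3}$$

This rearranges to $\mathrm{OPT}-h(S\cup\{a\})\le(1-\gamma/k)(\mathrm{OPT}-h(S))$.

Now round an optimal price for $S\cup\{a\}$ down to the grid. The probability of a sale does not fall, so revenue falls by at most $1/M$. If the optimal price is below $1/M$, then $h(S\cup\{a\})<1/M$ and any grid price will do. $\square$

## B PROOF OF LEMMA 2

Hoeffding's inequality (1963, Theorem 2) says that a sum $X$ of $N$ independent variables, each confined to an interval of length $1$, satisfies $\mathbb P(X-\mathbb EX\ge s)\le e^{-2s^2/N}$ for $s\ge0$.

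Condition on the history $\mathcal H$ before stage $i$. This fixes the menu, and the buyers of stage $i$ are independent of $\mathcal H$. Fix a best offer on the menu, and let $\delta_j$ be the amount by which the expected revenue of offer $j$ falls short of it.

If $\delta_j>0$, offer $j$ can win only when its takings minus those of the best offer are nonnegative. This difference has mean $-m\delta_j$ and is a sum of $2m$ independent terms, each in $[0,1]$ or $[-1,0]$. So $j$ wins with probability at most $e^{-m\delta_j^2}$, a bound that is trivially true when $\delta_j=0$. Hence

$$\mathbb E\big[e^{m\Delta_i^2}\mid\mathcal H\big]=\sum_j\mathbb P(j\text{ wins}\mid\mathcal H)\,e^{m\delta_j^2}\le nM.\tag{4}$$

By Jensen's inequality, $e^{m(\mathbb E\Delta_i)^2}\le\mathbb E\,e^{m\Delta_i^2}\le nM$. $\square$

## C PROOF OF THEOREM 1

Let $d_0=\mathrm{OPT}$ and $d_i=\mathrm{OPT}-rev(p^{(i)},S^{(i)})$ for $1\le i\le k$. The definition of $h$ gives $\mathrm{OPT}-h(S^{(i)})\le d_i$ for all $i\ge0$. Thus Lemma 1, applied to $S^{(i-1)}$, yields

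$$d_i\le\Big(1-\frac\gamma k\Big)d_{i-1}+\frac1M+\Delta_i .$$

Since $0\le1-\gamma/k\le1$, iterating gives

$$d_k\le\Big(1-\frac\gamma k\Big)^k\mathrm{OPT}+\frac kM+\sum_{i=1}^k\Delta_i .\tag{5}$$

There are at most $nkmM$ exploration rounds, each with regret at most $1$. Every later round has regret $d_k-e^{-\gamma}\mathrm{OPT}$, and $(1-\gamma/k)^k\le e^{-\gamma}$. Therefore

$$R_T\le nkmM+\frac{kT}M+T\sum_{i=1}^k\Delta_i .\tag{6}$$

Taking expectations and applying Lemma 2 proves (1).

**Substituting the parameters.** The second inequality of (2) holds because $L\ge\log2$. For the first, put $x=(T/n)^{1/4}$ and

$$Q=kTL^{1/3}/x=kn^{1/4}T^{3/4}L^{1/3}.$$

If $T=1$, then $R_T\le1\le3Q$. Otherwise $L\ge\log16$, so $L^{1/3}\ge4/3$. If $x\le4$, this gives $R_T\le T\le3Q$.

If $x>4$, then $M\le\frac54x$ and $m\le\frac{17}{16}x^2L^{1/3}$. Also $nM\le nx^4=T$, so $\log(nM)\le L/3$. The three terms of (1) then total at most

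$$\Big(\frac{85}{64}+\frac34+\sqrt{\frac13}\Big)Q<3Q.\qquad\square$$

**Remark 2.** *The bound $R_T\le3Q$ also holds with probability at least $1-1/T$. Iterating (4) gives $\mathbb E\exp(m\sum_i\Delta_i^2)\le(nM)^k$. By the Markov and Cauchy–Schwarz inequalities, $\sum_i\Delta_i\le k\sqrt{\log(nMT)/m}$ with probability at least $1-1/T$. Inserting this in (6) changes $\sqrt{1/3}$ to $\sqrt{2/3}$ in the last display, and the sum remains below $3$.*

## D PROOF OF PROPOSITION 1

**A fixed instance.** If $\gamma\,\mathrm{OPT}=0$, then $R_T\le0$. Otherwise the constant $c=\big(e^{-\gamma}-(1-\gamma/k)^k\big)\mathrm{OPT}$ is positive. By (5) and Lemma 2, each round after exploration has expected regret at most

$$-c+\frac kM+k\sqrt{\frac{\log(nM)}m},$$

which is negative for large $T$. For such $T$ we have $\mathbb ER_T\le nkmM=o(T^{3/4})$.

**Failure for large $n$.** Take $k=1$ and $n=\lceil T/(mM)\rceil=\Theta(T^{1/4}\log^{3/4}T)$, so that all $T$ rounds are spent exploring. With $Y_t,Z_t$ independent and uniform on $[0,1]$, set

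$$w(S)=\frac12\mathbf 1\{1\in S\}+\frac{|S|+1}{2(n+1)},\qquad U_t(S)=Z_t\,\mathbf 1\{Y_t\le w(S)\}.$$

Then $0<w(S)\le1$ and $rev(p,S)=w(S)\,p(1-p)$. This function of $p$ is 1-Lipschitz, has negative second derivative, and is maximized only at $p=1/2$. The function $h=w/4$ is a constant plus an increasing additive function, so Assumption 1 holds with $\kappa_g=0$.

We have $\mathrm{OPT}\ge1/8$. Product $1$ is offered in at most $mM$ rounds, and every other product earns at most $1/(4(n+1))$ per round in expectation. Hence

$$R_T\ge\frac{(1-e^{-1})T}{8}-\frac{mM}{4}-\frac{T}{4(n+1)}=\Omega(T),$$

whereas the right-hand side of (2) is $O(T^{13/16}\log T)$. $\square$
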